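\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cc{\boldsymbol{c}}
\def\uu{\boldsymbol{u}}
\def\vv{\boldsymbol{v}}
\def\ww{\boldsymbol{w}}
\def\WW{\boldsymbol{W}}
\def\Mu{\boldsymbol{\mu}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bzero{\boldsymbol{0}}
\def\ds{\,\mathrm{d}}

\begin{document}

\title{\Large\textbf{Mean Independence Properties of the Truncated Multivariate Elliptical Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an elliptical distribution, the regression of one coordinate on the others omits a given regressor exactly when an entry of the inverse scatter matrix vanishes, whatever the generator may be. We ask when a regressor can be omitted after the distribution has been truncated to an orthant. The generator is any measurable function with unbounded support. In three or more dimensions, we prove that the omission of a single regressor from a single regression forces the distribution to be truncated normal. In two dimensions this is false, and we determine all truncated elliptical distributions in which each coordinate has constant regression on the other. Besides the independent truncated normal pairs there is, up to location and scale, exactly one three-parameter family. Its members have dependent coordinates, and their radial tails are exponential, which is the case excluded by the regularity conditions in the independence theorem of Levine, Richards, and Su. As an application, we compute all radial moments of the new distributions when the truncation point is the location vector.

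\smallskip
\noindent
{\em Running head}: Mean independence under truncation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When observations are recorded only above fixed thresholds, regression functions that are linear in the population become nonlinear in the sample. This effect is central to the econometrics of truncated and selected samples \cite{Amemiya,Heckman}. We study the extreme situation in which, after truncation, a regression function does not vary at all with one of its arguments.

Let $p\ge2$, let $\Mu,\cc\in\R^p$, and let $\bSigma$ be a positive definite matrix of order $p$. We write $\WW\sim E_p(\Mu,\bSigma,g,\cc)$, and call the distribution of $\WW=(W_1,\ldots,W_p)^\top$ \emph{truncated elliptical}, if $\WW$ has the density
\begin{equation}
\label{density}
g(Q(\ww)),\quad \ww\ge\cc,\qquad\text{where}\quad Q(\ww)=(\ww-\Mu)^\top\bSigma^{-1}(\ww-\Mu).
\end{equation}
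Inequalities between vectors are read coordinate by coordinate, and the \emph{generator} $g$ is a non-negative Borel function. Only the values of $g$ on $(t_0,\infty)$ matter, where $t_0=\min\{Q(\ww):\ww\ge\cc\}$. The distribution is \emph{truncated normal} if $g(t)=Ce^{-\theta t}$ for almost all $t>t_0$. Our only standing assumption is that $\WW$ is \emph{unbounded}; the bounded case is degenerate, as we explain in Remark \ref{rem:bounded}. Because $\WW\ge\cc$, conditional expectations are defined without moment conditions. We say that $W_2$ is \emph{mean independent} of $W_1$ if $\E(W_2|W_1)$ is almost surely constant.

The closest earlier work is that of Levine, Richards, and Su \cite{LRS}. Completing a result stated by Horrace \cite{Horrace}, they showed that two complementary sub-vectors of a truncated normal vector are independent only when $\bSigma$ is block diagonal. They also showed that such independence forces a truncated elliptical distribution to be truncated normal, under three conditions:
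\begin{itemize}
\setlength\itemsep{0em}
\item[(R1)] $g$ is positive on $[0,\infty)$ and continuously differentiable on $(0,\infty)$;
\item[(R2)] $g'\neq0$ on a dense set;
\item[(R3)] the derivative of $r\mapsto\log g(r^2)$ has no finite non-zero limit as $r\to\infty$.
\end{itemize}
By contrast, they found that uncorrelatedness hardly restricts the generator: for $p=2$ and $\cc=\Mu$, it is a single equation between two radial moments. Jaworski, Jelito, and Pitera \cite{JJP} have since shown that uncorrelatedness on \emph{every} quantile rectangle implies independence, but that theorem says nothing about one fixed truncation.

Mean independence lies between the two notions studied in \cite{LRS}, and it is natural to ask which of them it resembles. Without truncation it resembles uncorrelatedness. Independence and conditional independence then characterize the normal distributions \cite{Kelker,Baba}, whereas, for every generator, the regression of the $j$th coordinate on the others omits the $i$th if and only if $(\bSigma^{-1})_{ij}=0$. The latter fact underlies the interpretation of elliptical graphical models by Rossell and Zwiernik \cite{RZ}. With truncation, the only case we know to have been treated is that in which $\cc=\Mu$ and $\bSigma$ is diagonal. There the question concerns conditional absolute moments of a spherical vector, by which Bryc \cite{Bryc} characterized the normal distributions.

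In Section \ref{sec:regression}, we reduce the bivariate problem to an integral equation and solve it when the correlation parameter $\rho$ is non-negative. In Section \ref{sec:negative}, we show that for every $\rho<0$, every $\cc\ge\Mu$, and every value of $\E W_2$ above $c_2$, exactly one generator makes $W_2$ mean independent of $W_1$. This generator is not normal, and it violates (R3). In Section \ref{sec:mutual}, we find all bivariate distributions \eqref{density} in which each coordinate is mean independent of the other, with no restriction on $\Mu$, $\bSigma$, or $\cc$. We prove in Section \ref{sec:multivariate} that the exceptions are confined to the plane: if $p\ge3$, then one omitted regressor already implies truncated normality. Finally, in Section \ref{sec:application}, we compute the radial moments of the new distributions for $\cc=\Mu$ and compare them with an example in \cite{LRS}.

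\section{Regression properties of truncated elliptical distributions}
\label{sec:regression}

Put $G(t)=\int_t^\infty g(s)\ds s$. For each $t>t_0$, the solid angle of $\{\ww\ge\cc:Q(\ww)=s\}$, seen from $\Mu$, is bounded away from zero for $s\ge t$. Integration of \eqref{density} in polar coordinates, together with the unboundedness of $\WW$, therefore gives
\begin{equation}
\label{finite}
\int_t^\infty s^{p/2-1}g(s)\ds s<\infty,\qquad 0<G(t)<\infty,\qquad t>t_0.
\end{equation}

From here to the end of Section \ref{sec:mutual} we take $p=2$. After a change of location and scale in each coordinate, we may suppose that
\[
\Mu=\bzero,\qquad \bSigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad |\rho|<1,
\]
so that $c_1$ and $c_2$ are standardized truncation points. Let $x=w_1$ and $z=(w_2-\rho w_1)/\sqrt{1-\rho^2}$. In these coordinates the density is proportional to $g(x^2+z^2)$ on the wedge $x\ge c_1$, $z\ge\ell(x)$, where
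\[
\ell(x)=b+\beta x,\qquad b=\frac{c_2}{\sqrt{1-\rho^2}},\qquad \beta=\frac{-\rho}{\sqrt{1-\rho^2}}.
\]
Given $m>0$, we set
\[
\kappa=\frac{m}{\sqrt{1-\rho^2}},\qquad k(x)=\ell(x)+\kappa,\qquad T(x)=x^2+\ell(x)^2,
\]
and we often suppress the argument $x$. For either sign of $\ell$, we have $\int_\ell^\infty z\,g(x^2+z^2)\ds z=\tfrac12G(T)$ for almost all $x>c_1$. Hence $\E(W_2|W_1)$ is finite, and it equals the constant $c_2+m$ if and only if
\begin{equation}
\label{basic}
2k(x)\int_{\ell(x)}^\infty g(x^2+z^2)\ds z=G(T(x))
\end{equation}
for almost all $x>c_1$. Equation \eqref{basic} can also be written as $D(x^2,\ell(x))=0$, where
\begin{equation}
\label{D}
D(q,y)=\int_y^\infty(z-y-\kappa)\,g(q+z^2)\ds z.
\end{equation}

Suppose that $\ell>0$. If $F$ is absolutely continuous on $[T,\infty)$, has an integrable derivative, and vanishes at infinity, then integration by parts yields
\begin{equation}
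\label{parts}
\int_\ell^\infty(z-k)F'(x^2+z^2)\ds z=\frac{\kappa}{2\ell}F(T)-\frac k2\int_\ell^\infty F(x^2+z^2)\frac{\ds z}{z^2}.
\end{equation}
Taking $F=G$, we see that where $\ell>0$ and $T>t_0$, Equation \eqref{basic} is equivalent to
\begin{equation}
\label{volterra}
\kappa\,G(T)=k\ell\int_\ell^\infty G(x^2+z^2)\frac{\ds z}{z^2}
=\frac{k\ell}{2}\int_0^\infty\frac{G(T+u)}{(\ell^2+u)^{3/2}}\ds u.
\end{equation}
The terms of \eqref{volterra} are continuous in $x$. Thus, if \eqref{volterra} holds almost everywhere on an open interval, then it holds throughout that interval.

\begin{theorem}
\label{thm:nonneg}
If $\rho>0$, then $W_2$ is not mean independent of $W_1$. If $\rho=0$, then $W_2$ is mean independent of $W_1$ if and only if $\WW$ is truncated normal.
\end{theorem}

We will use the following case of the theorem of Lau and Rao \cite{LauRao} on the integrated Cauchy functional equation. Let $\nu$ be an absolutely continuous $\sigma$-finite measure on $(0,\infty)$. If $F$ is positive and continuous on $[0,\infty)$, and $F(s)=\int F(s+u)\,\nu(\mathrm{d}u)$ for all $s\ge0$, then $F(s)=Ce^{-\theta s}$ for some constants $C$ and $\theta$.

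\begin{proof}[Proof of Theorem \ref{thm:nonneg}]
Suppose that \eqref{basic} holds. Since $G>0$, we have $k(x)>0$ for almost all $x>c_1$. Hence $\beta\ge0$, that is, $\rho\le0$.

Now let $\rho=0$. Then $\ell=b$ and $k$ are constants, and $t_0=(c_1)_+^2+b_+^2$, where $y_+=\max(y,0)$. If $b>0$, then \eqref{volterra} is an equation of Lau--Rao type for $G$ on $(t_0,\infty)$. If $b\le0$, then \eqref{basic} gives
\[
2k\int_\R g(q+z^2)\ds z=G(q+b^2)+2k\int_{|b|}^\infty g(q+z^2)\ds z
\]
for almost all $q>t_0$. Put $q=s+y^2$, where $s>t_0$, and integrate over $y\in\R$. Passing to polar coordinates in the $(y,z)$-plane, we obtain
\[
2\pi k\,G(s)=\int_\R G(s+b^2+y^2)\ds y+2k\int_{b^2}^\infty g(s+u)\arccos\big(|b|/\sqrt u\big)\ds u.
\]
For $b<0$, the last integral equals $\int_{b^2}^\infty G(s+u)\ds\arccos(|b|/\sqrt u)$. For $b=0$, it equals $\pi G(s)/2$ and can be moved to the left-hand side. In both cases we again have an equation of Lau--Rao type.

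Applying the Lau--Rao theorem on every closed half-line in $(t_0,\infty)$, we find that $G$ is exponential on $(t_0,\infty)$. Hence $\WW$ is truncated normal. Conversely, a truncated normal density with $\rho=0$ is a product.
\end{proof}

\begin{remark}
\label{rem:bounded}
Suppose instead that $\WW$ is bounded, and that \eqref{basic} holds. Let $\bar t$ and $\bar x$ be the essential suprema of $Q(\WW)$ and $W_1$, so that $\bar x^2+\ell(\bar x)_+^2=\bar t$. As $x\uparrow\bar x$, the section $\{z\ge\ell(x):x^2+z^2\le\bar t\}$ shrinks to the point $\ell(\bar x)_+$. Hence $k(\bar x)=\ell(\bar x)_+$, which forces $\ell(\bar x)=-\kappa$ and $T(\bar x)>\bar t$. By \eqref{basic}, $k$ vanishes on an interval, and therefore identically. Thus $\rho=0$ and $G(T(x))=0$ for $x>c_1$, so that the truncation of $W_2$ removes no mass.
\end{remark}

\section{The bivariate case with negative correlation parameter}
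\label{sec:negative}

For $\rho<0$, the edge $z=\ell(x)$ of the wedge has positive slope. Far out along that edge, a density that decays exponentially in the radius has nearly the same conditional distribution of $z-\ell(x)$ on every vertical section. In this section, we show that the conditional means can be made exactly equal, and in only one way.

\begin{theorem}
\label{thm:negative}
Let $\rho<0$ and $m>0$, and define
\[
\lambda=\frac{1}{\beta m},\qquad \gamma=\frac{1}{\beta^2}\Big(2+\frac{c_2}{m}\Big).
\]
\begin{itemize}
\item[(i)] Let $\cc$ be arbitrary, and suppose that $\E(W_2|W_1)=c_2+m$. Then, after modification on a null set, $g$ is smooth on a half-line, and for some $C>0$,
\begin{equation}
\label{tail}
g(r^2)\sim Cr^\gamma e^{-\lambda r},\qquad \frac{\mathrm d}{\mathrm dr}\log g(r^2)\to-\lambda,\qquad r\to\infty.
\end{equation}
Moreover, $W_1$ and $W_2$ are not independent.
\item[(ii)] Let $\cc\ge\bzero$. Then there is exactly one distribution $E_2(\bzero,\bSigma,g,\cc)$ for which $\E(W_2|W_1)=c_2+m$. On $(t_0,\infty)$ its generator is positive, bounded, and smooth, and $g'<0$.
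\end{itemize}
\end{theorem}

The proof has two parts. We first solve \eqref{volterra} for $G$. We then show that the solution is decreasing, so that it comes from a generator. Let $x_0=\max(0,-b/\beta)$ and $T_0=T(x_0)$. For $x>x_0$, the quantities $x$, $\ell(x)$, and $T'(x)$ are all positive.

\begin{lemma}
\label{lem:solution}
There is a positive function $G_*\in C^\infty(T_0,\infty)$ that satisfies \eqref{volterra} for all $x>x_0$, and for which
\begin{equation}
\label{Gtail}
\frac{\mathrm d^n}{\mathrm dr^n}G_*(r^2)\sim(-\lambda)^nr^{\gamma+1}e^{-\lambda r},\qquad r\to\infty,\quad n=0,1,2,\ldots.
\end{equation}
Further, let $a\ge x_0$. Every positive, continuous, non-increasing function on $(T(a),\infty)$ that satisfies \eqref{volterra} for all $x>a$ is a constant multiple of $G_*$.
\end{lemma}

\begin{proof}
We use $r=T(x)^{1/2}$ as the variable, so that $\ell=|\rho|(r^2-c_2^2)^{1/2}+c_2(1-\rho^2)^{1/2}$. With $H(r)=G(r^2)$, Equation \eqref{volterra} becomes
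\begin{equation}
\label{H}
H(r)=\int_0^\infty K(r,v)H(r+v)\ds v,\qquad
K(r,v)=\frac{k\ell}{\kappa}\,\frac{r+v}{(\ell^2+2rv+v^2)^{3/2}}.
\end{equation}
The kernel is positive and smooth. For large $r$, the quantities $k$ and $\ell$ are comparable to $r$, and $\ell^2+2rv+v^2$ is comparable to $(r+v)^2$. Consequently, $K(r,v)\ge\epsilon_0$ for $0\le v\le r$ and some $\epsilon_0>0$. Also, every partial derivative of $K$ of order $n\ge0$ is $O(r^{-n})$, uniformly in $v\ge0$. Since $\lambda=1/(\kappa|\rho|)$, direct expansion gives
\begin{equation}
\label{expansion}
\begin{aligned}
K(r,0)&=\frac{kr}{\kappa\ell^2}=\lambda+\frac{\rho^{-2}-\lambda c_2/\beta}{r}+O(r^{-2}),\\
\partial_vK(r,v)&=\frac{\lambda(1-3\rho^{-2})}{r}+O\Big(\frac{1+v}{r^2}\Big).
\end{aligned}
\end{equation}

For a positive, continuous $H$ that is integrable at infinity, put $M(r)=\int_r^\infty H$ and $\phi=H/M$. By integration by parts, \eqref{H} is equivalent to
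\begin{equation}
\label{phi}
\phi(r)=K(r,0)+\int_0^\infty\partial_vK(r,v)\exp\Big(-\int_r^{r+v}\phi(s)\ds s\Big)\ds v.
\end{equation}
For all sufficiently large $r_1$, the right-hand side maps the set of continuous functions $\phi:[r_1,\infty)\to[\lambda/2,2\lambda]$ into itself. It is a contraction in the supremum norm, since its Lipschitz constant is at most $O(r_1^{-1})\int_0^\infty ve^{-\lambda v/2}\ds v$. Let $\phi$ be the fixed point, and put $M(r)=\exp(-\int_{r_1}^r\phi)$ and $H=\phi M$. Then $H$ is a positive solution of \eqref{H} on $[r_1,\infty)$.

On each interval $[r_2,r_1]$ with $r_2>T_0^{1/2}$, Equation \eqref{H} is a linear Volterra equation of the second kind with continuous data. So $H$ extends uniquely to a continuous solution on $(T_0^{1/2},\infty)$. The extension is positive, since \eqref{H} would fail at its largest zero.

By \eqref{phi}, $\phi(r)=\lambda+O(r^{-1})$. Hence the exponential in \eqref{phi} equals $e^{-\lambda v}+O(r^{-1}ve^{-\lambda v/2})$. Substituting this and \eqref{expansion} in \eqref{phi}, and using $\rho^{-2}=1+\beta^{-2}$, we obtain
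\[
\phi(r)=\lambda-\frac{\gamma+1}{r}+O(r^{-2}).
\]
Therefore, after multiplication by a constant, $H(r)\sim r^{\gamma+1}e^{-\lambda r}$. Taking $r+v$ as the variable of integration in \eqref{H} and differentiating, we also find that
\[
H'(r)=-K(r,0)H(r)+\int_0^\infty(\partial_rK-\partial_vK)(r,v)\,H(r+v)\ds v.
\]
Repeated differentiation shows that $H$ is smooth. Since $M=O(H)$, it shows as well that $H^{(n)}=\big((-\lambda)^n+O(r^{-1})\big)H$. Thus $G_*(t)=H(\sqrt t)$ satisfies \eqref{Gtail}.

Finally, let $H$ be any positive, continuous, non-increasing solution of \eqref{H} on a half-line, and put $L=2/\epsilon_0$. For large $r$ we have $H(r)\ge\epsilon_0LH(r+L)=2H(r+L)$. Hence $M(r)\le2LH(r)$, that is, $\phi\ge1/(2L)$. Then \eqref{phi} gives $\phi(r)\to\lambda$, so $\phi$ coincides with the fixed point for large $r$. It follows that $H$ is proportional to $G_*(r^2)$ for large $r$. By uniqueness for Volterra equations, the same is true on the whole half-line.
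\end{proof}

\begin{lemma}
\label{lem:shape}
Let $g_*=-G_*'$. For all $x>x_0$,
\begin{equation}
\label{hazard}
0<\frac{g_*(T)}{G_*(T)}<\frac{1}{2\kappa k},\qquad g_*'(T)<0.
\end{equation}
\end{lemma}

\begin{proof}
We omit the asterisks. By \eqref{Gtail}, the function $D$ in \eqref{D} may be differentiated under the integral sign; also, $g>0$ and $g'<0$ for large arguments, and $g/G\to0$. By \eqref{parts}, $D(x^2,\ell(x))=0$ for $x>x_0$. Differentiating this identity twice, we obtain
\begin{gather}
2xD_q+\beta D_y=0,\label{first}\\
2D_q+4x^2D_{qq}+4\beta xD_{qy}+\beta^2D_{yy}=0.\label{second}
\end{gather}
Here all derivatives are evaluated at $(x^2,\ell(x))$, where
\begin{equation}
\label{Dy}
D_y=\kappa g(T)-\int_\ell^\infty g(x^2+z^2)\ds z=\kappa g(T)-\frac{G(T)}{2k}.
\end{equation}
We will use three times the following consequence of \eqref{parts}. If $F(T)=0$, and $F$ is non-negative and not identically zero on $[T,\infty)$, then
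\begin{equation}
\label{sign}
\int_\ell^\infty(z-k)F'(x^2+z^2)\ds z<0.
\end{equation}

First, suppose that $g$ has a zero, and let $T$ be the largest one. Then $D_q<0$, by \eqref{sign} with $F=g$, and $D_y<0$, by \eqref{Dy}. This contradicts \eqref{first}, so $g>0$.

Second, fix $x>x_0$. Let $\theta$ be the maximum of $g/G$ on $[T(x),\infty)$, attained at $T(\xi)$, where $\xi\ge x$. Apply \eqref{sign} at $\xi$ with $F=\theta G-g$. Since $F'=-\theta g-g'$ and $D=0$, we obtain $D_q>0$ at $\xi$. By \eqref{first} and \eqref{Dy},
\[
\theta<\frac{1}{2\kappa k(\xi)}\le\frac{1}{2\kappa k(x)}.
\]
This proves the first assertion in \eqref{hazard}. In turn, that assertion shows that $D_y<0$, and hence $D_q>0$, at every $x>x_0$.

Third, suppose that $g'$ has a zero, and let $T$ be the largest one. Then $D_{qq}>0$, by \eqref{sign} with $F=-g'$. Moreover,
\[
D_{qy}=\kappa g'(T)-\int_\ell^\infty g'(x^2+z^2)\ds z>0,\qquad D_{yy}=2\kappa\ell g'(T)+g(T)>0.
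\]
Every term in \eqref{second} is then positive, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:negative}]
(i) The function $G$ satisfies \eqref{volterra} for $x>\max(c_1,x_0)$. By Lemma \ref{lem:solution}, it is proportional to $G_*$ on a half-line, and \eqref{tail} follows from \eqref{Gtail}. If $W_1$ and $W_2$ were independent, then for all large $s$ and $t$ we would have
\[
g(Q(s,s))\,g(Q(t,t))=g(Q(s,t))\,g(Q(t,s)).
\]
Take logarithms, divide by $t$, and let $t\to\infty$. By \eqref{tail}, we obtain $\sqrt{2-2\rho}=2$, contrary to $\rho>-1$.

(ii) If $\cc\ge\bzero$, then $x_0=0$ and $t_0=T(c_1)\ge T_0$. Since $k>\kappa$, Lemma \ref{lem:shape} gives $g_*/G_*<1/(2\kappa^2)$. Hence $G_*$ and $g_*$ remain bounded as $t\downarrow T_0$, and a constant multiple of $g_*$ generates a probability density on $\{\ww\ge\cc\}$. This density satisfies \eqref{basic}, and Lemma \ref{lem:shape} gives the remaining properties. Uniqueness follows from Lemma \ref{lem:solution} with $a=c_1$.
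\end{proof}

\section{Mutual mean independence in the bivariate case}
\label{sec:mutual}

We now require both regressions to be constant. This places two integral equations on the single function $g$, and we determine when they are compatible.

\begin{theorem}
\label{thm:mutual}
Each of $W_1$ and $W_2$ is mean independent of the other if and only if one of the following holds:
\begin{itemize}
\setlength\itemsep{0em}
\item[(a)] $\rho=0$, and $\WW$ is truncated normal;
\item[(b)] $\rho<0$, $c_1=c_2\ge0$, and $\WW$ has the distribution of Theorem \ref{thm:negative}(ii) for some $m>0$.
\end{itemize}
The coordinates are independent in case (a) and dependent in case (b).
\end{theorem}

The equality $c_1=c_2$ will be read off from the tail of $g$. The inequality $c_1\ge0$ is more delicate, and it rests on the following result.

\begin{proposition}
\label{prop:interior}
If $\rho<0$, $c_1<0$, and $c_2<0$, then $W_2$ is not mean independent of $W_1$.
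\end{proposition}

To prove this, we extend a bound like \eqref{hazard} to sections on which $\ell\le0$. On those sections the integral equation is singular, and we have no smoothness of $g$. We therefore compare two sections at an extremal pair of points, in the spirit of the doubling of variables used for viscosity solutions \cite{CIL}.

\begin{proof}[Proof of Proposition \ref{prop:interior}]
Suppose that \eqref{basic} holds for almost all $x>c_1$. Here $t_0=0$, $b<0$, $x_0=-b/\beta$, and $T_0=x_0^2$. Also, $k(0)>0$, because $k$ is increasing and is positive almost everywhere on $(c_1,\infty)$. The function $T$ is minimized at $x_*=-b\beta/(1+\beta^2)$, and $0<x_*<\min(x_0,|b|)$. Fix $\theta$ such that
\begin{equation}
\label{theta}
\frac{1}{2\kappa k(x_*)}<\theta<\frac{1}{2\kappa k(0)}.
\end{equation}

\emph{Step 1: Equation \eqref{basic} holds at every $x\in[x_*,x_0]$.} Since $\ell(x)\le0$ on this interval, the claim is that
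\begin{equation}
\label{abel}
\frac{G(T(x))}{k(x)}=\int_0^\infty g(x^2+u)\frac{\ds u}{\sqrt u}+\int_0^{\ell(x)^2}g(x^2+u)\frac{\ds u}{\sqrt u}.
\end{equation}
For $t>\xi^2$, let $J(\xi,t)$ be $(t-\xi^2)^{-1/2}$ times the number of the points $\pm(t-\xi^2)^{1/2}$ that exceed $\ell(\xi)$. For $t\le\xi^2$, let $J(\xi,t)=0$. Then \eqref{basic} states that $G(T(\xi))/k(\xi)=\int g(t)J(\xi,t)\ds t$ for almost all $\xi>0$. Average this identity over $\xi>x$, with $\xi^2$ uniformly distributed on $(x^2,x^2+\epsilon)$. As $\epsilon\to0$, the averaged kernel converges to $J(x,t)$ for almost all $t$. It vanishes for $t\le x^2$, and for $t>x^2$ it is at most $4(t-x^2)^{-1/2}\le4J(x,t)$. Fatou's lemma shows that $\int g(t)J(x,t)\ds t<\infty$, and dominated convergence then yields \eqref{abel}.

\emph{Step 2: The function $F(t)=e^{\theta t}G(t)$ is non-decreasing on $[x_*^2,\infty)$.} On $[x_0^2,\infty)$, this follows from Lemmas \ref{lem:solution} and \ref{lem:shape} and from \eqref{theta}. Suppose that it fails on $[x_*^2,x_0^2]$. By \eqref{theta}, we can choose $\delta_0>0$ so small that
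\begin{equation}
\label{delta}
\theta e^{-\theta\delta_0}\Big(2\kappa-\frac{\beta\delta_0}{2x_*}\Big)>\frac{1}{k(x_*)}.
\end{equation}
Let $\eta$ be the minimum of $F(x_2^2)/F(x_1^2)$ over all $x_*\le x_1\le x_2\le x_0$ with $x_2^2-x_1^2\le\delta_0$, and fix a pair at which it is attained. Then $\eta<1$, so $x_1<x_2$. Because $F$ is non-decreasing beyond $x_0^2$,
\begin{equation}
\label{eta}
G(t)\ge\eta\,e^{-\theta(t-s)}G(s)\qquad\text{whenever } x_*^2\le s\le t\le s+\delta_0.
\end{equation}
Write $\delta=x_2^2-x_1^2$, and for $i=1,2$ put $k_i=k(x_i)$, $T_i=T(x_i)$, and $L_i=\ell(x_i)^2$. Since $T_1\le T_2$, we have $0<L_1-L_2\le\delta$. For $u\ge0$, define the non-increasing functions
\[
A(u)=\eta e^{-\theta\delta}G(x_1^2+u),\qquad B(u)=G(x_2^2+u),
\]
and let $\widetilde B(u)=B(u)$ for $u\le L_2$ and $\widetilde B(u)=G(T_2)e^{-\theta(u-L_2)}$ for $u\ge L_2$.

By the choice of $x_1$ and $x_2$, we have $A(0)=B(0)=\widetilde B(0)$. By \eqref{eta}, $A\le B$ on $[0,\infty)$. Also, $A\le\widetilde B$ on $[0,L_1]$: for $L_2\le u\le L_1$, apply \eqref{eta} with $s=x_1^2+u$ and $t=T_2$, noting that $t-s=\delta+L_2-u\in[0,\delta]$. Thus the measure $-\mathrm dB$ gives no more mass than $-\mathrm dA$ to any interval $[0,u]$, and the same holds for $-\mathrm d\widetilde B$ when $u\le L_1$. As $u^{-1/2}$ is positive and decreasing, it follows that
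\[
\int_0^\infty\frac{-\mathrm dB(u)}{\sqrt u}+\int_0^{L_1}\frac{-\mathrm d\widetilde B(u)}{\sqrt u}
\le\int_0^\infty\frac{-\mathrm dA(u)}{\sqrt u}+\int_0^{L_1}\frac{-\mathrm dA(u)}{\sqrt u}.
\]
Using \eqref{abel} at $x_2$ on the left and at $x_1$ on the right, we obtain
\[
\frac{G(T_2)}{k_2}+\theta\,G(T_2)\int_{L_2}^{L_1}e^{-\theta(u-L_2)}\frac{\ds u}{\sqrt u}
\le\frac{A(L_1)}{k_1}\le\frac{G(T_2)\,e^{-\theta(L_1-L_2)}}{k_1}.
\]
Put $d=k_2-k_1=\sqrt{L_1}-\sqrt{L_2}>0$. We divide by $G(T_2)$, rearrange, and use $k_1=\kappa-\sqrt{L_1}$ to get
\begin{align*}
\frac{d}{k_1k_2}&\ge\theta\int_{L_2}^{L_1}e^{-\theta(u-L_2)}\Big(\frac{1}{\sqrt u}+\frac{1}{k_1}\Big)\ds u\\
&\ge\theta e^{-\theta\delta_0}\Big(2d+\frac{L_1-L_2}{k_1}\Big)
=\theta e^{-\theta\delta_0}\,\frac{d\,(2\kappa-d)}{k_1}.
\end{align*}
Since $k_2\ge k(x_*)$ and $d=\beta(x_2-x_1)\le\beta\delta_0/(2x_*)$, this contradicts \eqref{delta}.

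\emph{Step 3: Comparison of the sections at $x$ and $-x$.} By Step 2, $g\le\theta G$ almost everywhere in a neighborhood of $b^2$. For almost all small $x>0$, Equation \eqref{basic} holds at both $x$ and $-x$. For such $x$, the function $y\mapsto D(x^2,y)$ vanishes at both ends of the interval $[\ell(-x),\ell(x)]$. It is absolutely continuous, and almost everywhere on that interval its derivative is
\[
\kappa g(x^2+y^2)-\int_y^\infty g(x^2+z^2)\ds z\le\kappa\theta\,G(x^2+y^2)-\frac{G(T(x))}{2k(x)}.
\]
As $x\to0$, the right-hand side tends, uniformly in $y$, to $G(b^2)\big(\kappa\theta-1/(2k(0))\big)$, which is negative by \eqref{theta}. So $D(x^2,\cdot)$ is strictly decreasing on the interval for small $x$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mutual}]
Theorem \ref{thm:nonneg} settles the case $\rho\ge0$. Let $\rho<0$, and suppose that $\E(W_2|W_1)=c_2+m_2$ and $\E(W_1|W_2)=c_1+m_1$. Theorem \ref{thm:negative}(i), applied with the coordinates in either order, gives two asymptotic formulas for the same generator. Equality of the two values of $\lambda$ gives $m_1=m_2$, and equality of the two values of $\gamma$ then gives $c_1=c_2$. By Proposition \ref{prop:interior}, $c_1=c_2\ge0$, and (b) follows from Theorem \ref{thm:negative}(ii).

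Conversely, under (b) the density is symmetric in $w_1$ and $w_2$, so the constancy of one regression implies that of the other. The coordinates are dependent by Theorem \ref{thm:negative}(i).
\end{proof}

\begin{remark}
Under (R1) and (R3), Theorems \ref{thm:nonneg} and \ref{thm:negative}(i) show that mean independence in one direction already implies independence and truncated normality. Condition (R3) cannot be dropped from this statement, even if both regressions are assumed constant. Indeed, by Lemma \ref{lem:shape}, the generators in Theorem \ref{thm:mutual}(b), suitably extended to $[0,t_0]$, satisfy (R1) and (R2).
\end{remark}

\section{The multivariate case}
\label{sec:multivariate}

We return to general $\Mu$ and $\bSigma$, and we denote the entries of $\bSigma^{-1}$ by $\sigma^{ij}$. Let $\WW_{-j}$ be obtained from $\WW$ by deleting $W_j$, and let $\WW_{-ij}$ be obtained by deleting both $W_i$ and $W_j$.

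\begin{theorem}
\label{thm:multi}
Let $p\ge3$, let $\WW\sim E_p(\Mu,\bSigma,g,\cc)$, and let $i\neq j$. Then
\begin{equation}
\label{omit}
\E(W_j|\WW_{-j})=\E(W_j|\WW_{-ij})\quad\text{almost surely}
\end{equation}
if and only if $\WW$ is truncated normal and $\sigma^{ij}=0$.
\end{theorem}

Thus \eqref{omit} is equivalent to the conditional independence of $W_i$ and $W_j$ given the other coordinates. For instance, in a truncated Student's $t$-distribution every one of these regressions involves every regressor, even if $\bSigma$ is diagonal.

\begin{proof}[Proof of Theorem \ref{thm:multi}]
If $\WW$ is truncated normal and $\sigma^{ij}=0$, then the conditional density of $(W_i,W_j)$ given $\WW_{-ij}$ is a product, and \eqref{omit} follows.

Conversely, suppose that \eqref{omit} holds. Completing squares in $Q$ shows that, for almost every value $\uu$ of $\WW_{-ij}$, the conditional distribution of $(W_i,W_j)$ is an unbounded truncated bivariate elliptical distribution. Its generator is proportional to $g(q(\uu)+\cdot)$, for a quadratic function $q$. Its scatter matrix does not depend on $\uu$, and has correlation parameter $\rho=-\sigma^{ij}/(\sigma^{ii}\sigma^{jj})^{1/2}$. In this distribution $W_j$ is mean independent of $W_i$, so $\rho\le0$ by Theorem \ref{thm:nonneg}.

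Suppose that $\rho=0$. By Theorem \ref{thm:nonneg}, for almost all $\uu$ the function $G$ is exponential on $(t(\uu),\infty)$, where $t(\uu)$ is the minimum of $Q$ over $w_i\ge c_i$, $w_j\ge c_j$. The function $t(\uu)$ is continuous, and its infimum is $t_0$. Hence $G$ is exponential on $(t_0,\infty)$, as required.

It remains to exclude $\rho<0$. Let $\kappa(\uu)$ be the constant $\kappa$ for the conditional distribution. By \eqref{tail},
\[
\lim_{t\to\infty}t^{-1/2}\log G(t)=\lim_{r\to\infty}r^{-1}\log G(q(\uu)+r^2)=-\frac{1}{|\rho|\,\kappa(\uu)}.
\]
Therefore $\kappa(\uu)$ is almost everywhere equal to a constant $\kappa$.

Now write $\vv=\ww_{-j}$ and $Q(\ww)=P(\vv)+z^2$. Here $P$ is a quadratic function with positive definite Hessian, and $z$ is $(\sigma^{jj})^{1/2}w_j$ plus an affine function of $\vv$. The constraint $w_j\ge c_j$ becomes $z\ge\ell(\vv)$, where $\ell$ is affine and, since $\rho<0$, strictly increasing in $w_i$. Put $T=P+\ell^2$. By \eqref{volterra} and continuity,
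\begin{equation}
\label{twovariable}
\kappa\,G(T)=\frac{\ell(\ell+\kappa)}{2}\int_0^\infty\frac{G(T+u)}{(\ell^2+u)^{3/2}}\ds u
\end{equation}
on the non-empty open set where $\vv>\cc_{-j}$, $\ell>0$, and $T>t_0$.

The gradients of $T$ and $\ell$ are linearly dependent only along a line in $\R^{p-1}$. As $p-1\ge2$, the image of this open set under $\vv\mapsto(T,\ell)$ has an interior point. Hence, for some fixed $T>t_0$, Equation \eqref{twovariable} holds for all $\ell$ in an open interval. Its right-hand side is real-analytic in $\ell>0$, so it holds for all $\ell>0$.

Finally, let $\ell\to\infty$. The factor $\ell^2(\ell^2+u)^{-3/2}$ tends to zero and is at most $u^{-1/2}$. By \eqref{finite},
\[
\int_0^\infty G(T+u)u^{-1/2}\ds u=2\int_0^\infty g(T+u)u^{1/2}\ds u<\infty.
\]
Dominated convergence in \eqref{twovariable} then gives $G(T)=0$, which contradicts \eqref{finite}.
\end{proof}

\begin{remark}
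If two complementary sub-vectors of $\WW$ are independent, then \eqref{omit} holds whenever $W_i$ and $W_j$ belong to different sub-vectors. So Theorem \ref{thm:multi}, with Theorem \ref{thm:mutual} for $p=2$, implies the independence theorem of \cite{LRS}.
\end{remark}

\section{Radial moments under truncation at the location vector}
\label{sec:application}

The distributions in Theorem \ref{thm:mutual}(b) have an explicit description when $\cc=\Mu=\bzero$, the case in which uncorrelatedness was studied in \cite[Section 2]{LRS}. Write $\rho=-\sin\alpha$, where $0<\alpha<\pi/2$. In polar coordinates,
\[
W_1=R\cos\Psi,\qquad W_2=R\sin(\Psi-\alpha),
\]
where $\Psi$ is uniformly distributed on $(\alpha,\pi/2)$, and $R$ is independent of $\Psi$ and has density proportional to $rg(r^2)$. Define
\[
A_n=\int_\alpha^{\pi/2}\cos^n\psi\ds\psi,\qquad B_n=\int_\alpha^{\pi/2}\cos^n\psi\,\sin(\psi-\alpha)\ds\psi.
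\]
Mean independence gives $\E(W_1^nW_2)=m\,\E(W_1^n)$, that is, $B_n\E(R^{n+1})=mA_n\E(R^n)$. Consequently,
\begin{equation}
\label{moments}
\E(R^n)=m^n\prod_{i=0}^{n-1}\frac{A_i}{B_i},\qquad n=1,2,\ldots.
\end{equation}
Theorem \ref{thm:negative} shows that \eqref{moments} is indeed a moment sequence. It determines the distribution of $R$, because $R$ has an exponential tail.

For example, let $\rho=-1/\sqrt2$. Then $A_0=\pi/4$, $A_1=B_0=1-1/\sqrt2$, and $B_1=\sqrt2(4-\pi)/16$, so that
\[
\frac{\E(R^2)}{(\E R)^2}=\frac{A_1B_0}{A_0B_1}=\frac{16(3\sqrt2-4)}{\pi(4-\pi)}\approx1.44.
\]
This is the condition for uncorrelatedness found in \cite{LRS}, where it is met by a gamma distribution with shape parameter about $2.27$. Among all the radial densities that meet it, exactly one, up to scale, makes the coordinates mean independent. By \eqref{tail}, that density is asymptotic to a multiple of $r^3e^{-r/m}$, so it is not the gamma density of that example.

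\section{Conclusions}
\label{sec:conclusions}

For unbounded truncated elliptical distributions in three or more dimensions, a regressor can be omitted from the regression of one coordinate on the rest only in the truncated normal case. In two dimensions, mutual mean independence also occurs in exactly one further family. That family is indexed by a negative correlation parameter, a common non-negative standardized truncation point, and the mean excess $m$. Its generators have the exponential tails that (R3) rules out.

We leave two questions open. The first is to find all bivariate truncation points at which mean independence in one direction is possible for $\rho<0$. We have proved that it is possible when $\cc\ge\Mu$ and impossible when $\cc<\Mu$, but we have not classified the remaining positions of $\cc$. The second is to characterize the mean independence of two complementary sub-vectors that both have dimension at least two. Theorem \ref{thm:multi} does not apply to that problem, since mean independence need not survive further conditioning.

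\end{document}
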